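# ON THE REPRESENTATION OF COMPLEMENTARITY PROBLEMS BY FIRST AND SECOND ORDER SELF DUAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

A skew symmetric kernel $K(x,y)$ generates a self dual Wolfe type program, which encodes the complementarity problem of the map $F(x)=K_x(x,x)$. We ask which maps arise in this way. A continuous monotone map on $R^n$ is shown to come from a continuously differentiable convex-concave kernel if and only if, for each $u$, it is affine on the set $\{v:(F(v)-F(u))^t(v-u)=0\}$. For a $C^3$ monotone map whose symmetrized Jacobian has constant rank, a $C^2$ convex-concave kernel exists locally if and only if the null directions of that matrix stay null along straight lines. Finally, a polynomial map comes from a $C^2$ kernel whose second order programs satisfy weak duality for every linear cost if and only if it is monotone on the nonnegative orthant and has degree at most two.

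**Key Words:** Self Duality; Second Order Duality; Complementarity; Monotone Maps; Skew Symmetric Saddle Functions

## 1. INTRODUCTION

A program is self dual when a renaming of the variables turns its dual into the program itself. Dorn [5] found a class of self dual quadratic programs whose zero-value solutions solve a linear complementarity problem. Mond and Cottle [13] showed that the symmetric dual pair of Dantzig *et al.* [4] is self dual whenever its kernel $K(x,y)$ is skew symmetric. Ahmad and Husain [1] carried this over to programs with square root terms and with second order terms of the kind introduced by Mangasarian [12]. All these results start from a kernel. On the diagonal $y=x$ the program becomes a complementarity problem for $F(x)=K_x(x,x)$, so the reach of the theory depends on which maps $F$ have a suitable kernel.

Without differentiability the answer is known. Krauss [11] represented every maximal monotone operator by the subgradients of a skew symmetric saddle function, and Fitzpatrick [6] gave a related representation by convex functions. Ghoussoub and Moameni [8] obtained Lipschitz kernels for bounded fields. A Wolfe type program, however, cannot be written down unless $K$ is differentiable off the diagonal as well. The closest positive result known to us is that of Armstrong and Mourrat [2, Theorem 2.9], who obtained a uniformly convex $C^{1,1}$ self dual representative for maps that are both Lipschitz and strongly monotone.

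Our main result, Theorem 2, is a necessary and sufficient condition for a continuous monotone map on $R^n$ to have a $C^1$ convex-concave kernel. It needs no growth, Lipschitz or strong monotonicity assumption. The condition resembles that of Azagra and Mudarra [3] for $C^1$ convex extension from compact sets. The proof applies Baire's theorem, in the spirit of Klee [10], to the family of all saddle functions associated with the map.

We then turn to second order programs. Theorem 3 decides the local existence of a $C^2$ convex-concave kernel for $C^3$ monotone maps whose symmetrized Jacobian has constant rank. Theorem 4 determines the polynomial maps for which second order weak duality holds with every linear cost, and Corollary 2 reduces their complementarity problems to second order cone programs. Theorem 5 is a local counterpart of Theorem 4 for $C^3$ maps with positive definite Jacobian. We do not settle the existence of $C^2$ kernels globally or at points where the rank jumps, nor the nonpolynomial case of Theorem 4.

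## 2. NOTATIONS AND PREREQUISITES

Let $X\subseteq R^n$ be convex with nonempty interior. Smoothness on $X$ or $X\times X$ means smoothness on an open set containing it. For $F:X\to R^n$ put

$$q(x,y)=(F(x)-F(y))^t(x-y),\qquad N(u)=\{v\in X:q(v,u)=0\}.$$

The map $F$ is *monotone* if $q\ge0$. We write $F'$ for the Jacobian and $S=\frac12(F'+F'^t)$ for its symmetric part. If $F$ is $C^1$ and $d=x-y$, then

$$q(x,y)=\int_0^1 d^tS(y+sd)\,d\;ds.\qquad\dots(1)$$

Suppose that $F$ is monotone and is differentiable at an interior point $u$, and let $v\in N(u)$. Then $q(\cdot,v)$ has a minimum at $u$, so

$$F(v)=F(u)-F'(u)^t(v-u).\qquad\dots(2)$$

*Definition* 1 — A *kernel* on $X$ is a real function with $K(x,y)=-K(y,x)$ on $X\times X$. It is a *saddle kernel* if it is convex in $x$, and hence concave in $y$. A differentiable kernel *represents* $F$ if $K_x(x,x)=F(x)$ on $X$.

A differentiable saddle kernel represents a continuous map $F$ if and only if

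$$F(y)^t(x-y)\le K(x,y)\le F(x)^t(x-y).\qquad\dots(3)$$

If a $C^2$ kernel represents $F$, then $K_{xy}(x,x)$ is skew symmetric, and therefore

$$K_{xx}(x,x)=-K_{yy}(x,x)=S(x),\qquad K_{xy}(x,x)=F'(x)-S(x).\qquad\dots(4)$$

We use the following facts from [14, Sections 12, 17 and 35].

- A finite convex-concave function on a product of open convex sets is locally Lipschitz. A pointwise bounded sequence of such functions has a locally uniformly convergent subsequence.
- If a function $f$ has an affine minorant, the supremum of all its affine minorants is its closed convex hull. The value of this hull at $z$ is the least limit of $\sum\lambda_if(z_i)$ along convex combinations $\sum\lambda_iz_i\to z$.
- By Carathéodory's theorem, the number of terms in convex hull formulas can be bounded in terms of the dimension.

Also, a continuous monotone map on $R^n$ is *maximal*: if $(F(v)-\xi)^t(v-y)\ge0$ for all $v$, then $\xi=F(y)$. To see this, let $v\to y$ along each ray.

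## 3. WOLFE TYPE SELF DUAL PROGRAMS

Let $K$ be a kernel on $R^n_+$, let $B$ be a symmetric positive semidefinite matrix, and let $c\in R^n$. The pair of [1], formed with the kernel $K(x,y)+c^t(x-y)$, is as follows.

**Primal (WP):**

$$\text{Minimize } K(x,y)+c^tx+(x^tBx)^{1/2}-y^tK_y-y^tK_{yy}p-\tfrac12p^tK_{yy}p$$

$$\text{subject to } K_y+K_{yy}p\le c+Bw,\quad w^tBw\le1,\quad x,y\ge0.$$

**Dual (WD):**

$$\text{Maximize } K(u,v)-c^tv-(v^tBv)^{1/2}-u^tK_x-u^tK_{xx}r-\tfrac12r^tK_{xx}r$$

$$\text{subject to } K_x+K_{xx}r+c+Bz\ge0,\quad z^tBz\le1,\quad u,v\ge0.$$

Derivatives are taken at $(x,y)$ in (WP) and at $(u,v)$ in (WD). The constraints $y\ge0$ and $u\ge0$ are included as in [4]. The *first order* pair is obtained by deleting the terms in $p$ and $r$.

The substitution $(u,v,z,r)=(y,x,w,p)$ turns (WD) into (WP) with the sign of the objective reversed. Hence weak duality is equivalent to $\inf(\mathrm{WP})\ge0$.

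If $K$ represents $F$, the feasible points of (WP) with $y=x$, $p=0$ and value zero are exactly the solutions of

$$\text{(CP)}\qquad x\ge0,\quad w^tBw\le1,\quad F(x)+c+Bw\ge0,\quad x^t(F(x)+c)+(x^tBx)^{1/2}=0.$$

For $B=0$ this is the usual complementarity problem.

*Definition* 2 — A $C^1$ kernel is *1-admissible* if the first order pair satisfies weak duality for every $c$. A $C^2$ kernel is *2-admissible* if the second order pair does so.

*Lemma* 1 — A $C^2$ kernel is 2-admissible if and only if

$$\Phi(x,y,p):=K(x,y)+(x-y)^t(K_y+K_{yy}p)-\tfrac12p^tK_{yy}p\ \ge\ 0$$

for all $x,y\ge0$ and all $p$. A $C^1$ kernel is 1-admissible if and only if this holds with the terms in $p$ deleted. The same is true when $x,y,u,v$ are confined to a convex subset of $R^n_+$.

PROOF: The objective of (WP) equals

$$\Phi+x^t(c+Bw-K_y-K_{yy}p)+\big[(x^tBx)^{1/2}-x^tBw\big].\qquad\dots(5)$$

At a feasible point the second term is nonnegative, and so is the third by the Schwarz inequality. Conversely, given $x,y,p$, choose $w$ with $w^tBw\le1$ and $x^tBw=(x^tBx)^{1/2}$, and put $c=K_y+K_{yy}p-Bw$. The resulting point is feasible and has value $\Phi$. ∎

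*Remark*: For a saddle kernel, every feasible point $(x,y,w)$ of the first order program with value zero yields a solution $(x,w)$ of (CP). Indeed, all three terms of (5) vanish. With $g=K_y(x,y)$, the equation $\Phi=0$ says that $x$ maximizes the concave function $y'\mapsto K(x,y')-g^ty'$ on $R^n_+$. Thus $F(x)+g$ is nonnegative and orthogonal to $x$. The same is true of $c+Bw-g$, and (CP) follows on adding.

For fixed $x,y$ put $d=x-y$ and $\varphi(t)=K(x,x-td)$. Then $\varphi(0)=0$ and $\varphi'(0)=F(x)^td$. For $0<t\le1$,

$$\Phi(x,x-td,0)=-t^2(\varphi/t)',\qquad \Phi(x,x-td,td)=\tfrac12t^3(\varphi/t)''.\qquad\dots(6)$$

**Theorem 1** *(First order duality) — A $C^1$ map on $R^n_+$ is represented by a 1-admissible kernel if and only if it is monotone.*

PROOF: If $K$ is 1-admissible, then $\varphi/t$ is nonincreasing by (6), so $K(x,y)\le F(x)^td$. Skew symmetry gives (3), and hence $q\ge0$.

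Conversely, let $F$ be monotone and take

$$K(x,y)=\int_0^1F(y+sd)^td\;ds,$$

the path integral used as a loss function in [7]. This kernel represents $F$. The function $\varphi(t)=\int_0^tF(x-sd)^td\,ds$ is concave, so $\varphi/t$ is nonincreasing. Now apply (6) and Lemma 1. ∎

This kernel need not be convex in $x$. The duality theorems of [4] assume convexity, and Lemma 4 below shows that 2-admissibility forces it. We therefore turn to saddle kernels.

## 4. DIFFERENTIABLE SADDLE KERNELS

Throughout this section $F:R^n\to R^n$ is continuous and monotone. For $z=(y,\xi)$ and $z'=(y',\xi')$ put

$$Q(z)=y^t\xi,\qquad\langle z,z'\rangle=y^t\xi'+y'^t\xi,$$

so that $Q(z-z')=Q(z)-\langle z,z'\rangle+Q(z')$. Let $\Gamma$ be the graph of $F$, with points $z_v=(v,F(v))$. Then $q(u,v)=Q(z_u-z_v)$.

Call $F$ *reducible* if $e^tF(v)+f^tv$ is constant in $v$ for some $e\ne0$ and some $f$ orthogonal to $e$. The following lemma controls convex combinations of distant points of $\Gamma$.

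*Lemma* 2 — Let $\bar z=(\bar y,\bar\xi)\in R^{2n}$.

(*a*) Suppose that $z^k\in\Gamma$, $0\le t_k\to0$, $t_k(z^k-\bar z)\to d$ and $t_kQ(z^k-\bar z)\to0$. Then $Q(d)=0$ and $\langle d,z-\bar z\rangle\le0$ for all $z\in\Gamma$.

(*b*) Let $F$ be irreducible. Let $\sum_{i=1}^m\lambda_i^kz_i^k$ be a sequence of convex combinations of points of $\Gamma$, and suppose that the first $n$ coordinates of these combinations stay bounded. If the numbers $\lambda_i^kQ(z_i^k-\bar z)$ are bounded, then so are the vectors $\lambda_i^k(z_i^k-\bar z)$.

PROOF: (*a*) We have $Q(d)=\lim t_k^2Q(z^k-\bar z)=0$. The inequality follows on letting $k\to\infty$ in

$$0\le t_kQ(z^k-z)=t_kQ(z^k-\bar z)-\langle t_k(z^k-\bar z),z-\bar z\rangle+t_kQ(z-\bar z).$$

(*b*) Suppose not. Along a subsequence, $s_k=\max_i|\lambda_i^k(z_i^k-\bar z)|\to\infty$ and $\lambda_i^k(z_i^k-\bar z)/s_k\to d_i$, where the $d_i$ are not all zero. Part (*a*) applies to each $d_i$, with $t_k=\lambda_i^k/s_k$.

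By hypothesis $\sum d_i=(0,g)$ for some $g$. Summing the inequalities of (*a*) gives $g^t(v-\bar y)\le0$ for all $v$, so $g=0$. The nonpositive numbers $\langle d_i,z-\bar z\rangle$ therefore have sum zero, and each of them vanishes.

Take $d_i=(e,f)\ne0$. Then $e^tF(v)+f^tv$ is constant, which forces $e\ne0$, and $e^tf=Q(d_i)=0$. Thus $F$ is reducible, a contradiction. ∎

**Theorem 2** *(Differentiable representation) — Let $F:R^n\to R^n$ be continuous and monotone. Then $F$ is represented by a $C^1$ saddle kernel on $R^n$ if and only if for every $u$ there is a matrix $A_u$ such that*

$$F(v)=F(u)+A_u(v-u)\quad\text{for all }v\in N(u).\qquad\dots(7)$$

PROOF: *Necessity.* Let $(y,\xi)=\sum\lambda_iz_{v_i}$ be a convex combination with $v_i\in N(u)$. By concavity and (3),

$$K(x,y)\ge\sum\lambda_iF(v_i)^t(x-v_i)=\xi^t(x-u)+F(u)^t(u-y)\ge\xi^t(x-u)+K(u,y)$$

for all $x$. Hence $\xi=K_x(u,y)$. The convex hull of $\{z_v:v\in N(u)\}$ is thus the graph of a map. A map with a convex graph is affine, which gives (7).

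*Sufficiency.* We proceed in five steps.

*Step 1: reduction.* Suppose that $e^tF(v)+f^tv=\kappa$, where $|e|=1$ and $e^tf=0$. Put

$$A=fe^t-ef^t,\qquad\tilde F(v)=F(v)-Av-\kappa e.$$

The map $\tilde F$ has the same function $q$ as $F$ and takes its values in $e^\perp$. For $d\in e^\perp$,

$$0\le q(v+te+sd,v)=s\,d^t\big(\tilde F(v+te+sd)-\tilde F(v)\big).$$

Dividing by $s$ and letting $s\to0$ from both sides gives $\tilde F(v+te)=\tilde F(v)$.

The restriction of $\tilde F$ to $e^\perp$ is continuous and monotone and satisfies (7). If a $C^1$ saddle kernel $\tilde K$ represents it, and $\Pi$ is the orthogonal projection onto $e^\perp$, then

$$\tilde K(\Pi x,\Pi y)+x^tAy+\kappa e^t(x-y)$$

is a $C^1$ saddle kernel representing $F$. By induction on $n$, starting from the trivial case $n=0$, we may assume that $F$ is irreducible.

*Step 2: a complete space of saddle functions.* Let $\mathcal K$ be the set of all convex-concave functions on $R^n\times R^n$ that satisfy (3), skew symmetric or not. It is convex, and it is completely metrizable under locally uniform convergence. The map $K\mapsto K^\sharp$, where $K^\sharp(x,y)=-K(y,x)$, is a homeomorphism of $\mathcal K$.

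Taking the infimum over convex combinations, put

$$K^+(x,y)=\inf\Big\{\sum\lambda_iF(u_i)^t(u_i-y):\ x=\sum\lambda_iu_i\Big\},\qquad K^-=(K^+)^\sharp.$$

The function $K^+$ is convex in $x$ and concave in $y$, and it satisfies (3) by monotonicity. So $K^\pm\in\mathcal K$. Every $K\in\mathcal K$ satisfies $K^-\le K\le K^+$.

For $K\in\mathcal K$ define

$$h_K(y,\xi)=\sup_x\,[\xi^tx-K(x,y)].$$

This is a closed convex function of $(y,\xi)$, and by (3) it equals $Q$ on $\Gamma$.

Let $\mathcal L$ be the set of affine functions on $R^{2n}$ that are at most $Q$ on $\Gamma$, and let $\sigma=\sup\mathcal L$. Then $h_K\le\sigma$ for every $K\in\mathcal K$. The set $\mathcal L$ contains the functions used by Fitzpatrick [6],

$$\ell_u(z)=Q(z)-Q(z-z_u)=\xi^tu-F(u)^t(u-y),\qquad z=(y,\xi).\qquad\dots(8)$$

By (3), $h_K\ge\ell_u$ for every $u$.

*Step 3: two generic properties.* We show that each of the following holds on a dense $G_\delta$ subset of $\mathcal K$.

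(P1) $K>K^-$ at every point where $K^+>K^-$.

(P2) If $K(\cdot,y)$ has more than one subgradient at $x$, then $h_K(y,\xi)=\sigma(y,\xi)$ for each of these subgradients $\xi$.

For each $k$, the condition that $K>K^-$ on the compact set $\{|(x,y)|\le k,\ K^+-K^-\ge1/k\}$ is open. It is also dense, since it holds for $(1-\varepsilon)K+\varepsilon K^+$. This settles (P1).

Choose a sequence $(\ell^j)$ dense in $\mathcal L$. Property (P2) fails exactly when, for some $j$ and $k$, there are $x,y,\xi,\xi'$ of norm at most $k$ with

$$\xi,\xi'\in\partial_xK(x,y),\qquad|\xi-\xi'|\ge1/k,\qquad\ell^j(y,\xi)\ge\xi^tx-K(x,y)+1/k.$$

For fixed $j$ and $k$, compactness shows that this is a closed condition on $K$. Hence (P2) defines a $G_\delta$ set.

To prove density, fix $K\in\mathcal K$ and $\varepsilon>0$, and write $h=h_K$. Choose $\varepsilon_j>0$ with $\sum\varepsilon_j<1$ and $\sum\varepsilon_j|\ell^j(z)-\ell_0(z)|\le\varepsilon(1+|z|)$ for all $z$. Put

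$$\hat h=\Big(1-\sum\varepsilon_j\Big)h+\sum\varepsilon_j\max(h,\ell^j).\qquad\dots(9)$$

Then $\hat h-\ell_0$ is a series of nonnegative closed convex functions, so $\hat h$ is closed and convex. Moreover $h\le\hat h\le h+\varepsilon(1+|z|)$, and $\hat h=Q$ on $\Gamma$.

The function

$$\hat K(x,y)=\sup_\xi\,[\xi^tx-\hat h(y,\xi)]$$

is convex-concave, and $F(y)^t(x-y)\le\hat K\le K$. So $\hat K\in\mathcal K$, and $h_{\hat K}=\hat h$ by biconjugation. Taking $\xi\in\partial_xK(x,y)$ gives

$$\hat K(x,y)\ge K(x,y)-\varepsilon(1+|(y,\xi)|).$$

Such subgradients are locally bounded, so $\hat K\to K$ in $\mathcal K$ as $\varepsilon\to0$.

It remains to verify (P2) for $\hat K$. Let $J$ be a nondegenerate closed segment in $\partial_x\hat K(x,y)$, and let $I=\{y\}\times J$. Then $\hat h$ is finite and affine on $I$. All terms of (9) are convex and have positive weights, so $h$ and every $\max(h,\ell^j)$ are affine on $I$.

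Suppose that some $\ell\in\mathcal L$ exceeds $h$ at a relative interior point $\bar z$ of $I$. We may assume that $\ell-h$ is not constant on $I$. Indeed, the $\xi$-gradient of $\ell_u$ is the arbitrary vector $u$, so we can otherwise replace $\ell$ by $(1-\delta)\ell+\delta\ell_u$ for a suitable $u$ and a small $\delta>0$.

Now subtract a positive constant from $\ell$ so that $\ell(\bar z)=h(\bar z)$. The new function still lies in $\mathcal L$, and $\ell-h$ takes both signs on $I$. So does $\ell^j-h$ for some $j$. Then $\max(h,\ell^j)$ is not affine on $I$, a contradiction.

Hence every $\ell\in\mathcal L$ is at most $h$ on $I$, and $\sigma\le h\le\hat h\le\sigma$ there. This proves (P2) for $\hat K$.

*Step 4: (P1) and (P2) imply differentiability in $x$.* Let $K$ have both properties, and suppose that $\xi\ne\xi'$ belong to $\partial_xK(x,y)$. By (P2),

$$\sigma(y,\zeta)=\zeta^tx-K(x,y)\qquad\text{for }\zeta\in[\xi,\xi'].\qquad\dots(10)$$

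Since $\sigma\ge h_{K^-}$, this gives $K(x,y)\le K^-(x,y)$. By (P1), the three functions $K^-$, $K$ and $K^+$ agree at $(x,y)$.

Let $\bar z=(y,\frac12(\xi+\xi'))$ and $D(u)=\sigma(\bar z)-\ell_u(\bar z)$. The function $D$ is continuous and nonnegative, and by (8) it differs from $Q(z_u-\bar z)$ by a constant. For any convex combination $x=\sum\lambda_iu_i$, relations (8) and (10) give

$$\sum\lambda_iD(u_i)=\sum\lambda_iF(u_i)^t(u_i-y)-K^+(x,y).$$

There are therefore combinations $x=\sum_{i=1}^m\lambda_i^ku_i^k$, with $m$ fixed, along which $\sum\lambda_i^kD(u_i^k)\to0$. By Lemma 2(*b*), the points $u_i^k$ that carry the largest weight stay bounded. That weight is at least $1/m$, so a limit point $u$ satisfies $D(u)=0$.

On the segment in (10), the function $\sigma-\ell_u$ is affine and nonnegative, and it vanishes at the midpoint. So it vanishes at both ends.

By (8), $\sigma-\ell_u$ is the closed convex hull of the function that equals $Q(\cdot-z_u)$ on $\Gamma$ and $+\infty$ elsewhere. Hence there are convex combinations of a fixed number of points of $\Gamma$ with

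$$\sum\lambda_i^kz_i^k\to(y,\xi),\qquad\sum\lambda_i^kQ(z_i^k-z_u)\to0.$$

All terms of the second sum are nonnegative. By Lemma 2(*b*), applied at $z_u$, we may pass to a subsequence along which $\lambda_i^k\to\lambda_i$ and $\lambda_i^k(z_i^k-z_u)\to d_i$. There are two cases.

- If $\lambda_i>0$, then $z_i^k$ converges, and $d_i=\lambda_i(z_v-z_u)$ with $v\in N(u)$.
- If $\lambda_i=0$, then Lemma 2(*a*) gives $Q(d_i)=0$ and $Q(z_u+d_i-z)=Q(z-z_u)-\langle d_i,z-z_u\rangle\ge0$ for all $z\in\Gamma$. By maximality $z_u+d_i=z_v$ for some $v$, and $q(v,u)=Q(d_i)=0$.

In both cases (7) shows that $d_i$ has the form $(e,A_ue)$. Since $\sum d_i=(y,\xi)-z_u$, we obtain

$$\xi=F(u)+A_u(y-u).$$

The same argument applies to $\xi'$ with the same $u$. Thus $\xi=\xi'$, a contradiction.

*Step 5: conclusion.* By Baire's theorem there is $K\in\mathcal K$ such that both $K$ and $K^\sharp$ satisfy (P1) and (P2). By Step 4, the partial gradients $K_x$ and $K_y$ exist everywhere. They are locally bounded, and a limit of partial subgradients is a partial subgradient, so they are jointly continuous. Hence $\frac12(K+K^\sharp)$ is a $C^1$ saddle kernel satisfying (3). ∎

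*Corollary* 1 — Let $F:R^n\to R^n$ be continuous and monotone. Suppose that at each point $u$ either $F$ is differentiable or $N(u)=\{u\}$. Then a $C^1$ saddle kernel represents $F$ on $R^n$. In particular, this holds for every differentiable monotone map and every continuous strictly monotone map on $R^n$.

PROOF: In the first case (2) gives (7). In the second, (7) is trivial. ∎

*Example* 1 — Condition (7) can fail for a Lipschitz map. On $R^2$ let $\rho=|x|$, $F(0)=0$ and

$$F(x)=x_1\nabla\rho-\rho\nabla x_1+\tfrac14\nabla\big[(\rho-2x_1)_+^2\big].$$

This map is positively homogeneous and Lipschitz. Almost everywhere $S\succeq\max(x_1,\rho/2)\nabla^2\rho\succeq0$, so $F$ is monotone.

On the sector $2x_1\ge\rho$ we have $F(x)=(x_2/\rho)(-x_2,x_1)$, so this sector lies in $N(0)$. But $F(1,0)=0$, whereas $F(1,1)+F(1,-1)=(-\sqrt2,0)$. Hence no $C^1$ saddle kernel represents $F$.

## 5. TWICE DIFFERENTIABLE SADDLE KERNELS

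A second derivative of the kernel imposes a condition on $F$ at the points where $S$ is singular.

*Lemma* 3 — Let $F$ be $C^3$ and be represented by a $C^2$ saddle kernel on a ball about $\bar x$. Let $S(\bar x)v=0$ and $e\in R^n$. With derivatives taken at $t=0$, put

$$\alpha=e^tS(\bar x)e,\qquad\beta=\frac{d}{dt}\,e^tS(\bar x+tv)v,\qquad\gamma=\frac12\frac{d^2}{dt^2}\,v^tS(\bar x+tv)v.$$

Then $\alpha\gamma\ge3\beta^2$.

PROOF: Take $\bar x=0$. Subtract $F(0)^t(x-y)+x^t(F'(0)-S(0))y$ from $K$. This leaves $S$ unchanged and gives $F(0)=0$ and $F'(0)=S(0)$.

Put $x_\varepsilon(s,\mu)=\varepsilon sv+\varepsilon^2\mu e$ and

$$K^\varepsilon(s,\mu;t,\nu)=\varepsilon^{-4}K\big(x_\varepsilon(s,\mu),x_\varepsilon(t,\nu)\big).$$

This saddle kernel represents the planar map

$$F^\varepsilon=\big(\varepsilon^{-3}v^tF(x_\varepsilon),\ \varepsilon^{-2}e^tF(x_\varepsilon)\big)$$

on domains that exhaust $R^2$ as $\varepsilon\to0$.

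The gradient of $v^tF$ vanishes at $0$. So does the gradient of $\partial_v(v^tF)=v^tSv$, because this function has a minimum there. In particular $2\beta=\partial_v^2(e^tF)(0)$. Taylor's formula now gives

$$F^\varepsilon(s,\mu)\to F^0(s,\mu)=(\gamma s^3/3,\ \alpha\mu+\beta s^2)$$

locally uniformly. Monotonicity of $F^0$ gives $\alpha,\gamma\ge0$ and $\alpha\gamma\ge\beta^2$. We may therefore assume that $\alpha>0$.

By (3), the $K^\varepsilon$ are locally uniformly bounded. A subsequence converges to a saddle kernel $K^0$ on $R^2$ that satisfies (3) for $F^0$. Since $K$ is $C^2$, (4) shows that the Hessian of $K^\varepsilon$ in $(\mu,\nu)$ tends locally uniformly to $\mathrm{diag}(\alpha,-\alpha)$. Hence

$$K^0=\tfrac12\alpha(\mu^2-\nu^2)+\mu g(s,t)-\nu g(t,s)+k(s,t),$$

where $k$ is skew symmetric.

This function is convex in $s$ for all real $\mu$ and $\nu$, so $g$ is affine in each argument. Relation (3) with $s=t$ gives $g(t,t)=\beta t^2$. Thus $g(s,t)=\beta st+\delta(s-t)$ for some constant $\delta$.

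Put $\nu=0$ and minimize over $\mu$. It follows that $k(s,t)-g(s,t)^2/(2\alpha)$ is convex in $s$. By (3), $k(\cdot,t)$ has value $0$ and derivative $\gamma t^3/3$ at $s=t$. Therefore

$$k(s,t)\ge\frac{\gamma t^3}{3}(s-t)+\frac{(\beta t+\delta)^2}{2\alpha}(s-t)^2.$$

Adding the cases $(s,t)=(-1,1)$ and $(s,t)=(1,-1)$ gives

$$0\ge-\frac{4\gamma}{3}+\frac{4(\beta^2+\delta^2)}{\alpha},$$

which proves the lemma. ∎

**Theorem 3** *(Twice differentiable representation) — Let $F$ be $C^3$ and monotone near $\bar x$, and let $S$ have constant rank there. The following are equivalent.*

*(i) A $C^2$ saddle kernel represents $F$ on some ball about $\bar x$.*

*(ii) There is an open ball $U$ about $\bar x$ such that $q(x,y)=0$ whenever $x,y\in U$ and $S(x)(y-x)=0$.*

*(iii) For some $M>0$, the function*

$$K(x,y)=\tfrac12(F(x)+F(y))^t(x-y)+M\big(|x-\bar x|^2-|y-\bar x|^2\big)\,q(x,y)\qquad\dots(11)$$

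*is a saddle kernel on some ball about $\bar x$.*

PROOF: Let $P(x)$ be the orthogonal projection onto the range of $S(x)$. It is $C^2$ because the rank is constant. The kernel (11) is $C^3$ and represents $F$, so (*iii*) implies (*i*).

*(i) implies (ii).* Let $U$ be an open ball about $\bar x$ on which the kernel exists and the hypotheses hold. Let $x\in U$ and $S(x)v=0$, and put $e=(\partial_vP)(x)v$. Since $S=SP=PS$ and $P(x+tv)v=te+o(t)$, we have

$$S(x+tv)v=tS(x)e+o(t),\qquad v^tS(x+tv)v=t^2e^tS(x)e+o(t^2).$$

Thus $\alpha=\beta=\gamma$ in Lemma 3. This forces $\alpha=0$, that is, $P(x)e=0$. Differentiating $P^2=P$ gives $e=P(x)e$. Hence

$$(\partial_vP)(x)v=0\quad\text{whenever }P(x)v=0.\qquad\dots(12)$$

Let $x(t)$ solve $\ddot x=-\dot P\dot x$, where $\dot P=(\partial_{\dot x}P)(x)$, with initial point $x$ and initial velocity $v$. The vector $\omega=P\dot x$ satisfies

$$\dot\omega=\dot P\dot x-P\dot P\dot x=\dot P\omega,\qquad\omega(0)=0.$$

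So $\omega\equiv0$, and then $\ddot x=0$ by (12). Hence $S(x+tv)v=0$ for small $t$.

The set of $t$ with this property is therefore open and closed in the interval $\{t:x+tv\in U\}$, so it is the whole interval. Now (1) gives (*ii*).

*(ii) implies (iii).* Take $\bar x=0$. Shrink $U$ so that the hypotheses hold near its closure, and call its radius $3\rho$. Let $|x|\le2\rho$, $|y|\le\rho$, $S(x)v=0$ and $|v|\le1$.

By (*ii*) and (2), $F(x+tv)=F(x)-tF'(x)^tv$ for $|t|<\rho$. Since $v^tF'(x)v=0$, the nonnegative function $q(x+tv,y)$ is affine in $t$. Hence

$$v^tq_{xx}v=0,\qquad\rho\,|v^tq_x|\le q.\qquad\dots(13)$$

A nonnegative $C^2$ function $f$ on $|x|\le2\rho$ satisfies $|\nabla f|\le C\sqrt f$ on $|x|\le\rho$, where $C$ depends only on $\rho$ and the $C^2$ norm of $f$. This standard estimate follows from Taylor's formula in the direction $-\nabla f$.

Apply it to $q(\cdot,y)$ and, for each fixed unit vector $a$, to $q+\rho\,q_x^t(I-P(x))a$. By (13) the latter function lies between $0$ and $2q$. With a new constant $C$ we obtain, for $|x|,|y|\le\rho$,

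$$|q_x|\le C\sqrt q,\qquad\|q_{xx}(I-P(x))\|\le C\sqrt q.\qquad\dots(14)$$

For $h\in R^n$ put $h_1=|P(x)h|$ and $h_2=\sqrt q\,|h|$. We have $q_{xx}=2S(x)+O(|x-y|)$. Together with (13) and (14), this gives a constant $\kappa>0$ such that, for $x$ and $y$ near $0$,

$$h^tq_{xx}h\ge\kappa h_1^2-2Ch_1h_2,\qquad|h|\,|q_x^th|\le Ch_1h_2+h_2^2/\rho.$$

The kernel (11) equals $F(y)^t(x-y)+\theta q$, where $\theta=\frac12+M(|x|^2-|y|^2)$. Choose $M$ with $2M-1\ge9C^2/\kappa$. Then take a ball on which the preceding estimates hold and whose radius $r$ satisfies $Mr^2\le\frac14$ and $4Mr\le\min(1,\rho)$. On this ball $\frac14\le\theta\le\frac34$, and

$$h^tK_{xx}h=\theta\,h^tq_{xx}h+4M(x^th)(q_x^th)+2Mq|h|^2\ \ge\ \tfrac\kappa4h_1^2-3Ch_1h_2+(2M-1)h_2^2\ \ge\ 0.$$

This proves (*iii*). ∎

*Remark*: The first term of (11) is used in [8] for small perturbations of the identity. Under the hypotheses of Theorem 3, a polynomial or analytic map that has a $C^2$ saddle kernel near $\bar x$ also has a polynomial or analytic one there.

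*Example* 2 — Let $F(x)=(x_1^3/3,\ x_2+x_1^2)$. Then $d^tS(x)d=(x_1d_1+d_2)^2$, so $S$ has rank one everywhere. By (1), $F$ is strictly monotone, so (*ii*) fails at every point. Thus $F$ has a $C^1$ saddle kernel on $R^2$, but no $C^2$ saddle kernel on any ball.

The $\eta$-bonvexity inequality of [1, Definition 1] is required for all $r$, which forces $K_{xx}\succeq0$. So no $C^2$ kernel that is $\eta$-bonvex in $x$ throughout a ball represents this map.

## 6. SECOND ORDER SELF DUALITY

We now require weak duality of the second order pair itself.

*Lemma* 4 — Let a $C^2$ kernel $K$ represent $F$ on $X$, and let $\Phi(x,y,p)\ge0$ for all $x,y\in X$ and all $p$. Then $K$ is a saddle kernel and, with $d=x-y$,

$$F(x)^td-\tfrac12d^tS(x)d\ \le\ K(x,y)\ \le\ F(y)^td+\tfrac12d^tS(y)d.\qquad\dots(15)$$

PROOF: Since $\Phi$ is bounded below in $p$, we have $K_{yy}\preceq0$. So $K$ is a saddle kernel.

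By (6), $\varphi/t$ is convex. It therefore lies above its tangent at $t=0$, which gives $\varphi(1)\ge\varphi'(0)+\frac12\varphi''(0)$. By (4), this is the left inequality of (15). The right inequality follows by skew symmetry. ∎

**Theorem 4** *(Second order self duality) — A polynomial map $F$ is represented on $R^n_+$ by a 2-admissible kernel, polynomial or not, if and only if $F$ is monotone on $R^n_+$ and has degree at most two. The kernel is then unique on $R^n_+\times R^n_+$, namely*

$$K(x,y)=F(x)^t(x-y)-\tfrac12(x-y)^tS(x)(x-y).\qquad\dots(16)$$

PROOF: Let $K$ be 2-admissible. By Lemmas 1 and 4 it is a saddle kernel, so (3) holds and $F$ is monotone. By (3) and (15),

$$|K(x,y)|\le C(1+|x|^2)\qquad\text{for }x\ge0,\ y\in[0,2]^n.$$

Let $e=(1,\dots,1)$. Concavity in $y$ gives $|K_y(x,e)|\le C'(1+|x|^2)$. Hence, for all $x,y\ge0$,

$$K(x,y)\le K(x,e)+K_y(x,e)^t(y-e)\le C''(1+|x|^2)(1+|y|).$$

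Fix $y>0$ and any $h$ with $y\pm h\ge0$. By (3),

$$\pm\,tF(ty)^th\le K(t(y\pm h),ty)\le O(t^3)\qquad(t\to\infty).$$

So $F(ty)=O(t^2)$ for every $y>0$, and $F$ has degree at most two.

Conversely, let $F$ be monotone on $R^n_+$ and of degree at most two. Then $S$ is affine, and (1) gives $q=\frac12d^t(S(x)+S(y))d$. The two outer members of (15) therefore coincide. This proves uniqueness, and it shows that (16) is skew symmetric.

The kernel (16) represents $F$, and direct calculation gives

$$\Phi(x,y,p)=\tfrac12(p-d)^tS(x)(p-d)\ge0\qquad(x\ge0).$$

By Lemma 1 it is 2-admissible. ∎

*Remark*: The last inequality holds for every $y\in R^n$. So Theorem 4 is also true when $y$ and $u$ are left free, as they are in [1].

The problems singled out by Theorem 4 have a small convex formulation; compare the conic representations of monotone fields in [9]. Let $F$ be monotone on $R^n_+$ and of degree at most two, and absorb $F(0)$ into $c$. Put $x_0=1$ and write $S(x)=\sum_{i=0}^nx_iS_i$. Every $S_i$ is positive semidefinite.

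Let $T(x)$ be the vector with components $x^tS_ix$, $1\le i\le n$. The map $S(x)x-\frac12T(x)$ has symmetrized Jacobian $S(x)$. Its difference from $F$ therefore has $q\equiv0$, and (2) gives

$$F(x)=Ax+S(x)x-\tfrac12T(x)$$

with $A$ skew symmetric.

*Corollary* 2 — For such $F$, the solutions of (CP) are exactly the components $(x,w)$ of the feasible points of value zero of the following second order cone program, whose objective is nonnegative on its feasible set:

$$\text{Minimize } c^tx+(x^tBx)^{1/2}+\tfrac12x^tS_0x+\tfrac12\sum_{i=0}^n\tau_i$$

$$\text{subject to } \tfrac12T(x)-Ax-\sum_{i=0}^nS_iz_i\le c+Bw,\quad w^tBw\le1,\quad x\ge0,$$

$$z_i^tS_iz_i\le x_i\tau_i,\quad\tau_i\ge0,\quad z_i\in R^n\qquad(0\le i\le n).$$

PROOF: Let $g\ge0$ be the slack in the first constraint. The objective equals

$$x^tg+\big[(x^tBx)^{1/2}-x^tBw\big]+\sum_{i=0}^n\big[\tfrac12x_i\,x^tS_ix-x^tS_iz_i+\tfrac12\tau_i\big].$$

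If $x_i>0$, the $i$th term of the sum is at least $(z_i-x_ix)^tS_i(z_i-x_ix)/(2x_i)$. If $x_i=0$, then $S_iz_i=0$ and the term equals $\tau_i/2$. So the objective is nonnegative.

If the objective vanishes, then $S_iz_i=x_iS_ix$ for all $i$. Hence $g=F(x)+c+Bw$, and (CP) holds. Conversely, given a solution of (CP), take $z_i=x_ix$ and $\tau_i=x_i\,x^tS_ix$. ∎

The degree bound of Theorem 4 is caused by the unboundedness of the orthant. Locally it is replaced by a sign condition on the third derivative.

**Theorem 5** *(Local second order self duality) — Let $F$ be $C^3$ near $\bar x>0$, and let $S(\bar x)$ be positive definite. The following are equivalent.*

*(i) On some ball $U\subset R^n_+$ about $\bar x$, the map $F$ is represented by a $C^2$ kernel for which (WP) and (WD), with $x,y,u,v\in U$, satisfy weak duality for every $c$.*

*(ii) $\partial_d^2(d^tSd)(x)\ge0$ for all $d\in R^n$ and all $x$ near $\bar x$.*

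PROOF: Assume (*i*). Lemmas 1 and 4 give $q(x,y)\le\frac12d^t(S(x)+S(y))d$ on $U\times U$, where $d=x-y$. By (1), the mean of the function $t\mapsto d^tS(x+td)d$ over any short interval is at most the mean of its two end values. Its second derivative is therefore nonnegative, which is (*ii*).

Assume (*ii*), and take

$$K(x,y)=\tfrac12(F(x)+F(y))^td-\tfrac14d^t(S(x)-S(y))d,\qquad d=x-y.$$

This $C^2$ kernel represents $F$. By (4), $K_{yy}$ is negative definite near $(\bar x,\bar x)$. Hence $\Phi(x,y,\cdot)$ is smallest at $p=d$.

With $f(t)=d^tF(x-td)$ we have

$$\varphi(t)/t=\tfrac12(f(0)+f(t))+\tfrac14t\,(f'(0)-f'(t)),\qquad(\varphi/t)''=-\tfrac14t\,f'''(t).$$

By (6), $\Phi(x,y,d)=\frac18\,\partial_d^2(d^tSd)(y)\ge0$. Lemma 1 now gives (*i*). ∎
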